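# Projected gradient iterations for inverse strongly monotone variational inequalities that have only approximate solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\{u_n\}$ be the projected gradient sequence, with constant step $a\in(0,2\beta)$, for a $\beta$-inverse strongly monotone operator $A$ in a Hilbert space. It is known that $\{Au_n\}$ converges strongly when the variational inequality has a solution. We prove the same conclusion when the ball of radius $R$ merely contains an approximate solution with gap $o(1/\log^2R)$. This threshold is exact: $o$ cannot be replaced by $O$, even for injective affine operators. If the constraint set is finite-dimensional, it suffices that approximate solutions of arbitrarily small gap exist. In any Hilbert space, that weaker hypothesis gives mean square convergence. For Minty's gap function we obtain a different exact threshold, of Dini type.

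**MSC:** 49J40; 47H05; 47H09; 47J25

**Keywords:** variational inequality problem; projected gradient method; inverse strongly monotone operator; cocoercive operator; approximate solution; gap function; Dini–Lipschitz condition

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:C\to H$ be $\beta$-inverse strongly monotone. We study the problem

$$\text{find } v\in C \text{ such that } \langle u-v,Av\rangle\ge0\text{ for all }u\in C, \tag{1}$$

whose solution set is written $VI(C,A)$, and the projected gradient method

$$u_0\in C,\qquad u_{n+1}=P_C(I-aA)u_n,\qquad 0<a<2\beta. \tag{2}$$

Our starting point is the first main theorem of Iemoto [1].

**Theorem 1.1** ([1, Theorem 4.1]) *Suppose that $A$ is injective and $VI(C,A)\ne\emptyset$. Then (1) has exactly one solution $v$, and $Au_n\to Av$ strongly.*

The theory of forward–backward splitting shows that injectivity is needed only for uniqueness; see also [3, Theorem 8.1].

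**Theorem 1.2** (a case of [2, Theorem 26.14]) *Suppose that $A$ is $\beta$-inverse strongly monotone on $H$ and $VI(C,A)\ne\emptyset$. Then $\{u_n\}$ converges weakly to a solution, and $Au_n\to Av$ strongly for every solution $v$.*

The essential hypothesis is therefore solvability. The proofs use it through the monotonicity of $\|u_n-v\|$.

Two lines of earlier work deal with problems that have no solution. For convex minimization, the objective function can replace the distance to a solution; see, for example, [4, 5]. A general inverse strongly monotone operator has no objective function. For monotone operators, Moursi [6] studied the forward–backward method through the *normal problem*, which is the original problem perturbed by the minimal displacement vector; see [7] for related splitting methods. In the situation considered here that vector is zero, so the normal problem is (1) itself and may be unsolvable.

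We replace solvability by approximate solvability. The usual measure of the accuracy of a point $x\in C$ is the gap function [8]

$$G(x)=\sup_{u\in C}\langle x-u,Ax\rangle .$$

Thus $G(x)\le\varepsilon$ means that $x$ satisfies (1) with $-\varepsilon$ in place of $0$. Put $\gamma_G(R)=\inf\{G(x):x\in C,\ \|x\|\le R\}$. Under the hypotheses of Theorems 1.1 and 1.2, $\gamma_G(R)=0$ for large $R$. Suppose only that $\gamma_G(R)\to0$. Then $Ax$ has a limit $y^*$ as $G(x)\to0$, and we prove the following.

- The averages $\frac1n\sum_{k<n}\|Au_k-y^*\|^2$ tend to $0$.
- If $\gamma_G(R)=o(1/\log^2R)$, then $Au_n\to y^*$ strongly.
- If $C$ is finite-dimensional, then $Au_n\to y^*$ with no condition on the rate.
- In infinite dimension the rate $o(1/\log^2R)$ is exact. For each positive nonincreasing $\varphi\to0$ that is not $o(1/\log^2R)$, there is an injective affine example with $\gamma_G\le\varphi$ in which $\{Au_n\}$ does not converge strongly.

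These are Theorems 4.2 and 4.3. The positive statements are proved for a smaller gap function $g\le G$, which also covers convex minimization with a finite unattained infimum. Theorem 4.4 gives the exact threshold for the still smaller gap function of Minty.

Our approach is to compare averages of $\{Au_k\}$ over windows of dyadic lengths, a standard device for functions of bounded mean oscillation. In finite dimension we show that only a few of these lengths contribute appreciably at any one time. The results parallel Lebesgue's inequality and the Dini–Lipschitz test for Fourier series [9]. The counterexample borrows Fejér's polynomials [9, Chapter VIII], together with the idea that Euler means do not remove the logarithmic growth of Fourier partial sums [10].

## 2 Preliminaries

Let $\beta>0$. An operator $A:C\to H$ is *$\beta$-inverse strongly monotone* if

$$\beta\|Ax-Ay\|^2\le\langle x-y,Ax-Ay\rangle\qquad(x,y\in C).$$

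Such an operator is $1/\beta$-Lipschitz continuous. With $a\in(0,2\beta)$ fixed, we write

$$T=P_C(I-aA),\qquad D=I-T .$$

The metric projection $P_C$ is firmly nonexpansive [2], that is,

$$\|P_Cz-P_Cz'\|^2+\|(z-P_Cz)-(z'-P_Cz')\|^2\le\|z-z'\|^2 .$$

Its variational characterization gives

$$\langle z-Tw,\,Dw\rangle\le a\langle z-Tw,\,Aw\rangle\qquad(w,z\in C). \tag{3}$$

Besides $G$, we use Minty's gap function $\mu$ (the dual gap function of [8]) and an intermediate function $g$:

$$\mu(x)=\sup_{u\in C}\langle x-u,Au\rangle,\qquad g(x)=\sup_{u\in C}\Big\{\langle x-u,Au\rangle+\frac\beta2\|Au-Ax\|^2\Big\}.$$

Inverse strong monotonicity gives $0\le\mu\le g\le G\le\infty$ on $C$. All three functions vanish on $VI(C,A)$. We define $\gamma_\mu$ and $\gamma_g$ in the same way as $\gamma_G$, with $\inf\emptyset=\infty$.

Replacing $(A,a)$ by $(\beta A,a/\beta)$ leaves $T$ unchanged, multiplies the gap functions by $\beta$, and makes the operator $1$-inverse strongly monotone. We may therefore take $\beta=1$ in proofs. The letter $K$ denotes a positive constant that depends only on $a/\beta$ and may change from line to line.

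We need two classical facts about trigonometric polynomials.

**Lemma 2.1** (see [9]) *For all $m\ge1$ and $\theta\in\mathbb R$, we have $\big|\sum_{l=1}^m l^{-1}\sin l\theta\big|\le1+\pi$.*

Indeed, for $0<\theta\le\pi$ the terms with $l\le1/\theta$ contribute at most $1$. By summation by parts, the remaining terms contribute at most $\pi$.

**Lemma 2.2** (Fejér–Riesz; see [11, Section 53]) *A nonnegative trigonometric polynomial of degree at most $N$ equals $|Q(e^{i\theta})|^2$ for some complex polynomial $Q$ of degree at most $N$.*

## 3 Approximate solutions and projected gradient orbits

This section collects the estimates used in Section 4. We first identify the limit.

**Lemma 3.1** *If $\inf_Cg=0$, there is a unique $y^*\in H$ such that*

$$\beta\|Ax-y^*\|^2\le4g(x)\qquad(x\in C).$$

*In particular, $Av=y^*$ for every $v\in VI(C,A)$.*

*Proof* Take $u=(x+x')/2$ in the definitions of $g(x)$ and $g(x')$ and add. The inner products cancel, and so

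$$g(x)+g(x')\ge\frac\beta2\big(\|Au-Ax\|^2+\|Au-Ax'\|^2\big)\ge\frac\beta4\|Ax-Ax'\|^2 .$$

If $g(x_k)\to0$, then $\{Ax_k\}$ is a Cauchy sequence. Its limit has the stated property, and no other point can have it. $\square$

In Lemmas 3.2–3.6 we take $\beta=1$, so that $0<a<2$. The next lemma is the usual energy inequality of the forward–backward method.

**Lemma 3.2** *The mapping $T$ is nonexpansive. For $x,y\in C$ and $n\ge1$,*

$$\sum_{k=0}^{n-1}\big(\|AT^kx-AT^ky\|^2+\|DT^kx-DT^ky\|^2\big)\le K\big(\|x-y\|^2-\|T^nx-T^ny\|^2\big).$$

*Proof* Put $p=Ax-Ay$ and $q=Dx-Dy$. Firm nonexpansivity gives

$$\|Tx-Ty\|^2+\|q-ap\|^2\le\|x-y-ap\|^2\le\|x-y\|^2-a(2-a)\|p\|^2 .$$

Since $\|q\|^2\le2\|q-ap\|^2+8\|p\|^2$ and $a(2-a)\le1$, the case $n=1$ holds with $K=9/(a(2-a))$. The general case follows by telescoping. $\square$

The orbit of an approximate solution will take the place of a fixed point.

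**Lemma 3.3** *Let $x\in C$ and $x_k=T^kx$. For $n\ge1$,*

1. $\|x_n-x\|^2\le Kn\,\mu(x)$;
2. $\sum_{k=0}^n\|Ax_k-Ax\|^2\le Kn\,g(x)$;
3. $\sum_{k=0}^{n-1}\|Dx_k\|^2\le K\sqrt n\,\mu(x)$.

*Proof* We may assume $\mu(x)<\infty$. By (3) with $w=z=x$, we have $\|Dx\|^2\le a\langle Dx,Ax\rangle$. The point $u=x-\frac14Dx$ lies in $C$, and $A$ is $1$-Lipschitz. Hence

$$\mu(x)\ge\tfrac14\langle Dx,Au\rangle\ge\tfrac14\Big(\frac1a-\frac14\Big)\|Dx\|^2\ge\tfrac1{16}\|Dx\|^2 . \tag{4}$$

Lemma 3.2 for the pair $x,x_1$ and the Cauchy–Schwarz inequality now give

$$V:=\sum_{k=0}^{n-1}\|Ax_{k+1}-Ax_k\|\le K\sqrt{n\mu(x)} .$$

By (3) with $w=x_k$ and $z=x$,

$$\|x_{k+1}-x\|^2-\|x_k-x\|^2\le2a\langle x-x_{k+1},Ax_{k+1}\rangle+2a\|x_{k+1}-x\|\,\|Ax_{k+1}-Ax_k\|. \tag{5}$$

Let $r=\max_{k\le n}\|x_k-x\|$. The inner product in (5) is at most $\mu(x)$. Summing up to an index at which the maximum is attained, we get $r^2\le2an\mu(x)+2arV$. Thus $r^2\le Kn\mu(x)$, which proves part 1.

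The same inner product is at most $g(x)-\frac12\|Ax_{k+1}-Ax\|^2$. Summing (5) over $k<n$ gives

$$a\sum_{k=1}^n\|Ax_k-Ax\|^2\le2an\,g(x)+2arV\le Kn\,g(x),$$

which proves part 2.

For part 3, let $h=\lceil\sqrt n\,\rceil$ and write

$$Dx_k=\frac{x_k-x_{k+h}}h+\frac1h\sum_{i=0}^{h-1}(Dx_k-Dx_{k+i}).$$

We use Minkowski's inequality, then Lemma 3.2 for the pairs $x,x_i$, and then part 1:

$$\Big(\sum_{k<n}\|Dx_k\|^2\Big)^{1/2}\le\frac{\sqrt n}h\|x-x_h\|+K\max_{i<h}\|x-x_i\|\le K\sqrt{\mu(x)}\,\big(\sqrt{n/h}+\sqrt h\big).$$

The right side is at most $Kn^{1/4}\sqrt{\mu(x)}$. $\square$

For a sequence (2) and integers $h\ge1$ and $j,n\ge0$, put

$$\rho_h(n)=\|u_{n+h}-u_n\|^2,\qquad M_j(n)=2^{-j}\sum_{i=0}^{2^j-1}Au_{n+i},\qquad \delta_j(n)=\|M_{j+1}(n)-M_j(n)\| .$$

Then $M_0(n)=Au_n$. Since $T$ is nonexpansive, $\rho_h(n)$ is nonincreasing in $n$. In particular, so is $\|Du_n\|$.

**Lemma 3.4** *With $h=2^j$, we have*

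$$\delta_j(n)\le K\sqrt{\rho_h(n)/h}\le K\sqrt h\,\|Du_n\|. \tag{6}$$

*Moreover, $\lim_{n\to\infty}\delta_j(n)=0$ for each fixed $j$.*

*Proof* We have $M_{j+1}(n)-M_j(n)=\frac1{2h}\sum_{i<h}(Au_{n+h+i}-Au_{n+i})$. The Cauchy–Schwarz inequality and Lemma 3.2 for the pair $u_{n+h},u_n$ give

$$\delta_j(n)^2\le\frac Kh\big(\rho_h(n)-\rho_h(n+h)\big).$$

Both assertions follow, because $\sqrt{\rho_h(n)}\le h\|Du_n\|$ and $\rho_h(n)$ converges as $n\to\infty$. $\square$

The next lemma is the only place where finite dimension is used. Its proof shows that increments over very different lengths of time are nearly orthogonal on average.

**Lemma 3.5** *Suppose that $\{u_k\}$ lies in an affine subspace of finite dimension $d\ge1$. Suppose also that $\rho_h(0)\le L^2h$ for all $h\ge1$, where $L>0$. Then, for $n\ge1$ and $0<\eta\le1$,*

$$\#\{j\ge0:\ 2^j\le n,\ \rho_{2^j}(n)>\eta^2L^22^j\}\le6d\log_2\frac{8d(d+1)}{\eta^2}.$$

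*Proof* We use only the dimension, the bound on $\rho_h(0)$ and the monotonicity of $\rho_h$. After dividing the sequence by $L$, we may therefore assume $L=1$. Put $W_h(k)=u_{k+h}-u_k$, so that $\|W_h(k)\|\le\sqrt h$.

We claim that, for positive integers $m,h,l$ with $m\ge2$ and $m^3h\le l\le n$,

$$\frac1n\sum_{k=0}^{n-1}|\langle W_h(k),W_l(k)\rangle|\le4\sqrt{hl/m}. \tag{7}$$

Let $f(k)=\langle W_h(k),W_l(k)\rangle$. Then

$$2f(k)=\rho_h(k)+\rho_l(k)-\rho_{l-h}(k+h).$$

The three sequences on the right are nonnegative and nonincreasing, and they are bounded by $h$, $l$ and $l-h$, respectively. Hence $\sum_{k\ge0}|f(k+1)-f(k)|\le l$. It follows that

$$\frac1n\sum_{k<n}|f(k+ih)-f(k)|\le\frac{ihl}n\le mh\qquad(0\le i<m).$$

On the other hand,

$$\sum_{i<m}f(k+ih)=\langle W_{mh}(k),W_l(k)\rangle+\sum_{i<m}\langle W_h(k+ih),\,W_l(k+ih)-W_l(k)\rangle .$$

The vector $W_l(k+ih)-W_l(k)=W_{ih}(k+l)-W_{ih}(k)$ has norm at most $2\sqrt{mh}$. Therefore

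$$\Big|\frac1m\sum_{i<m}f(k+ih)\Big|\le\sqrt{hl/m}+2h\sqrt m .$$

Together these estimates bound the left side of (7) by $\sqrt{hl/m}+3mh$. Since $m^3h\le l$, we have $mh\le\sqrt{hl/m}$, and (7) follows.

Now let $q=\lfloor\log_2(4d(d+1)/\eta^2)\rfloor+1$ and $m=4^q$. It suffices to show that the set in the statement has at most $6dq$ elements. Otherwise, $d+1$ of its elements are congruent modulo $6q$. The corresponding powers of two, $h_0<\dots<h_d\le n$, have successive ratios at least $2^{6q}=m^3$.

For $k<n$, monotonicity gives $\|W_{h_i}(k)\|>\eta\sqrt{h_i}$. Put $e_i(k)=W_{h_i}(k)/\|W_{h_i}(k)\|$. By (7),

$$\frac1n\sum_{k<n}\ \sum_{i\ne i'}|\langle e_i(k),e_{i'}(k)\rangle|\le\frac{4d(d+1)}{\eta^22^q}<1 .$$

For some $k$, the Gram matrix of $e_0(k),\dots,e_d(k)$ is thus strictly diagonally dominant. These $d+1$ vectors are then linearly independent in a space of dimension $d$, which is impossible. $\square$

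We next construct the building block for the sharpness result.

**Lemma 3.6** *Let $\lambda>0$, and let $m\ge1$ be an integer. There exist a separable Hilbert space $X$, a closed convex set $C\subset X$ containing $0$, an injective affine $1$-inverse strongly monotone operator $A$ on $X$, and $v\in VI(C,A)$ such that*

$$\|A0\|=\lambda/2,\qquad G(0)\le\lambda^2/2,\qquad\|v\|^2\le(2m+1)\lambda^2,$$

*and*

$$\|AT^n0-Av\|\ge\frac\lambda{40}\log\frac{m+1}9\qquad\text{for } n=\lceil2m/a\rceil. \tag{8}$$

*Proof* Consider the Fejér polynomial

$$F(z)=\frac1{10}\sum_{l=1}^m\frac{z^{m+l}-z^{m-l}}l .$$

By Lemma 2.1, $|F|\le(1+\pi)/5<1$ on the unit circle. By Lemma 2.2, there is a polynomial $Q$ of degree at most $2m$ with $|F|^2+|Q|^2=1$ there.

Regard $E=\mathbb R\times\mathbb C$ as a real Euclidean space, and let $X=\ell^2(\mathbb Z;E)$. Let $U$ be the shift $(Ux)_k=x_{k+1}$. Let $P_+$ be the projection onto $X_+=\{x:x_k=0\text{ for }k<0\}$, and let $S=P_+U|_{X_+}$.

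Define $b\in X_+$ by $b_k=(F_k,Q_k)$, where $F_k$ and $Q_k$ are the coefficients of $z^k$. Comparing Fourier coefficients in $|F|^2+|Q|^2=1$ shows that the vectors $U^ib$ are orthonormal. In particular,

$$\|b\|=1,\qquad\langle S^ib,b\rangle=0\quad(i\ge1). \tag{9}$$

Put $e=\sum_{i=0}^{2m}S^ib=P_+\sum_{i=0}^{2m}U^ib$. Then

$$(I-S)e=b,\qquad\langle e,b\rangle=1,\qquad\|e\|^2\le2m+1 .$$

For $k\ge0$, the first component of $e_k$ is

$$\sum_{i\ge k}F_i\ \ge\ \frac1{10}\sum_{|k-m|<l\le m}\frac1l\ \ge\ \frac1{10}\log\frac{m+1}{|k-m|+1}. \tag{10}$$

This also holds when the middle sum is empty.

Define

$$Ax=\tfrac12(x-Ux+\lambda b),\qquad C=\{x\in X_+:\langle x,b\rangle\ge-\lambda\},\qquad v=-\lambda e .$$

Since $U$ is unitary and fixes only $0$, the operator $A$ is $1$-inverse strongly monotone and injective. For $x\in X_+$ we have $P_+Ax=\frac12(I-S)(x-v)$. As $v\in C$, it follows that $v\in VI(C,A)$. The assertions about $A0$, $G(0)$ and $\|v\|$ follow directly from the definitions.

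Let $t=a/2$ and $S_t=(1-t)I+tS$, and put $w_n=\lambda(S_t^ne-e)$. Then $w_0=0$ and $P_+(w_n-aAw_n)=w_{n+1}$. Moreover,

$$S_t^n=\sum_{k=0}^n\pi_kS^k,\qquad\text{where }\pi_k=\binom nkt^k(1-t)^{n-k}.$$

By (9), $\langle S^ke-e,b\rangle=-\sum_{i<k}\langle S^ib,b\rangle\ge-1$. Hence every $w_n$ belongs to $C$. Since $C\subset X_+$, the point $w_{n+1}$ is also the projection of $w_n-aAw_n$ onto $C$. Thus $w_n=T^n0$.

The entry of $Aw_n-Av=\frac\lambda2(I-U)S_t^ne$ at the index $-1$ is $-\frac\lambda2\sum_k\pi_ke_k$. By (10) and Jensen's inequality,

$$\|Aw_n-Av\|\ge\frac\lambda{20}\log\frac{m+1}{1+\sum_k\pi_k|k-m|}.$$

For $n=\lceil m/t\rceil$, the binomial distribution $(\pi_k)$ has mean in $[m,m+1]$ and variance at most $m+1$. The denominator is therefore at most $2+\sqrt{m+1}\le3\sqrt{m+1}$. This proves (8). $\square$

We close the section with a simple unsolvable problem to which our results apply.

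**Example 1** In $\mathbb R^3$, let

$$C=\{(r,s,t):r>0,\ rs\ge1\},\qquad A(r,s,t)=(0,\ 1+s+t,\ t-s).$$

The operator $A$ is $\frac12$-inverse strongly monotone and is not a gradient. At $x=(r,1/r,1/r)$ we have $Ax=(0,1+2/r,0)$ and $G(x)=(1+2/r)/r$. Thus $\gamma_G(R)=O(1/R)$ and $y^*=(0,1,0)$. By Lemma 3.1, a solution would satisfy $s=t=0$. Hence $VI(C,A)=\emptyset$.

## 4 Main results

We begin with an estimate that requires no form of solvability.

**Theorem 4.1** *Let $C$ be a nonempty closed convex subset of a Hilbert space $H$, let $A:C\to H$ be $\beta$-inverse strongly monotone, and let $\{u_n\}$ be given by (2). There is a constant $K$, depending only on $a/\beta$, such that for all $x\in C$ and $n\ge1$,*

$$\beta\|Au_n-Ax\|\le K\Big(\frac{\|u_0-x\|}{n^{1/4}}+\sqrt{\beta g(x)}\,\log(n+1)\Big) \tag{11}$$

*and*

$$\frac{\beta^2}n\sum_{k=0}^{n-1}\|Au_k-Ax\|^2\le K\Big(\frac{\|u_0-x\|^2}n+\beta g(x)\Big). \tag{12}$$

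*Proof* Take $\beta=1$. Put $r=\|u_0-x\|$, $\varepsilon=\sqrt{g(x)}$ and $x_k=T^kx$. We may assume $\varepsilon<\infty$. Inequality (12) follows from Lemma 3.2 for the pair $u_0,x$ and Lemma 3.3(2).

In the same way, Lemmas 3.2 and 3.3(3) and the monotonicity of $\|Du_k\|$ give

$$\sqrt n\,\|Du_n\|\le\Big(\sum_{k<n}\|Du_k\|^2\Big)^{1/2}\le K(r+\varepsilon n^{1/4}). \tag{13}$$

Choose integers $p,q$ with $2^p\le\sqrt n<2^{p+1}$ and $2^{q-1}\le n<2^q$. Let $M_j'(n)$ be the averages formed from $\{x_k\}$ instead of $\{u_k\}$. We pass from $Au_n$ to $Ax$ in four steps.

By (6) and (13),

$$\|Au_n-M_p(n)\|\le\sum_{j<p}\delta_j(n)\le K2^{p/2}\|Du_n\|\le K(rn^{-1/4}+\varepsilon).$$

By the Cauchy–Schwarz inequality and Lemma 3.2,

$$\|M_p(n)-M_p'(n)\|\le K2^{-p/2}r\le Krn^{-1/4}.$$

Lemma 3.3(1) gives $\|x_{n+h}-x_n\|^2\le\|x_h-x\|^2\le Kh\varepsilon^2$. Applying (6) to $\{x_k\}$, we obtain

$$\|M_p'(n)-M_q'(n)\|\le Kq\varepsilon\le K\varepsilon\log(n+1).$$

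Finally, by Lemma 3.3(2),

$$\|M_q'(n)-Ax\|^2\le\frac1n\sum_{k<3n}\|Ax_k-Ax\|^2\le K\varepsilon^2 .$$

The triangle inequality now gives (11). $\square$

When $x$ is a solution, (11) gives the rate $n^{-1/4}$. That rate can also be deduced from standard residual estimates (compare [12]). What matters here is the term that allows $x$ to be inexact.

**Theorem 4.2** *Let $C$ be a nonempty closed convex subset of a Hilbert space $H$, let $A:C\to H$ be $\beta$-inverse strongly monotone, and let $\{u_n\}$ be given by (2). Suppose that $\inf_Cg=0$, and let $y^*$ be as in Lemma 3.1. Then*

$$\lim_{n\to\infty}\frac1n\sum_{k=0}^{n-1}\|Au_k-y^*\|^2=0. \tag{14}$$

*Moreover, $\{Au_n\}$ converges strongly to $y^*$ under any one of the following conditions:*

- *(a) $\gamma_g(R)\log^2R\to0$ as $R\to\infty$;*
- *(b) $C$ is contained in a finite-dimensional affine subspace;*
- *(c) $\sup_n n\|u_{n+1}-u_n\|^2<\infty$.*

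Since $g\le G$, the hypotheses on $g$ hold whenever they hold for $G$.

*Proof* Take $\beta=1$. By (12) and Lemma 3.1, the upper limit of the averages in (14) is at most $Kg(x)$ for every $x\in C$. This proves (14).

Assume (a). For large $n$, choose $x\in C$ with $\|x\|\le n^{1/8}$ and $g(x)\le\gamma_g(n^{1/8})+1/n$. By (11) and Lemma 3.1,

$$\|Au_n-y^*\|\le K\Big(\frac{\|u_0\|+n^{1/8}}{n^{1/4}}+\sqrt{\gamma_g(n^{1/8})+1/n}\ \log(n+1)\Big)\to0 .$$

We treat (b) and (c) together. For every $x\in C$, nonexpansivity and Lemma 3.3(1) give

$$\|u_h-u_0\|\le2\|u_0-x\|+K\sqrt{h\mu(x)}. \tag{15}$$

Since $\inf_C\mu=0$, it follows that $\rho_h(0)/h\to0$ as $h\to\infty$. By (6), $\delta_j(n)\to0$ as $j\to\infty$, uniformly in $n$. By Lemma 3.4, also $\delta_j(n)\to0$ as $n\to\infty$ for each $j$. Hence

$$s_n:=\sup_j\delta_j(n)\to0 .$$

Let $\nu_n(s)=\#\{j\ge0:2^j\le n,\ \delta_j(n)>s\}$. We claim that there is a constant $c$, independent of $n$ and $s$, such that

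$$\nu_n(s)\le c\,(1+\log(1/s))\qquad(0<s\le1). \tag{16}$$

In case (b), choose $L>0$ with $\rho_h(0)\le L^2h$ for all $h$. By (6), the inequality $\delta_j(n)>s$ implies $\rho_{2^j}(n)>(s/K)^22^j$. Lemma 3.5 with $\eta=\min\{1,s/(KL)\}$ then gives (16).

In case (c), (6) gives $\delta_j(n)\le c'\sqrt{2^j/n}$ for some constant $c'>0$. Each index counted by $\nu_n(s)$ thus satisfies $n(s/c')^2<2^j\le n$, and (16) follows again.

Let $q$ be defined by $2^{q-1}\le n<2^q$. The bound in (16) is integrable near $0$, so

$$\|Au_n-M_q(n)\|\le\sum_{j<q}\delta_j(n)=\int_0^{s_n}\nu_n(s)\,ds\to0 .$$

By (14),

$$\|M_q(n)-y^*\|^2\le\frac1n\sum_{k<3n}\|Au_k-y^*\|^2\to0 .$$

Hence $Au_n\to y^*$. $\square$

If $v\in VI(C,A)$, then $\gamma_g(R)=0$ for $R\ge\|v\|$ and $y^*=Av$. Thus case (a) contains Theorem 1.1 and the strong convergence assertion of Theorem 1.2.

Case (c) recovers the gradient case, where convergence can also be obtained from function values. Let $A=\nabla f$, where $f:H\to\mathbb R$ is convex, has a $1/\beta$-Lipschitz gradient and is bounded below on $C$. By [2, Theorem 18.15],

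$$f(x)\ge f(u)+\langle x-u,Au\rangle+\frac\beta2\|Ax-Au\|^2,$$

so $g\le f-\inf_Cf$. The descent lemma and (3) give $f(u_{n+1})\le f(u_n)-(\frac1a-\frac1{2\beta})\|Du_n\|^2$. Since $\|Du_n\|$ is nonincreasing, (c) follows.

We now show that the rate in (a) cannot be weakened, even if $g$ is replaced by the larger function $G$.

**Theorem 4.3** *Let $\beta>0$ and $a\in(0,2\beta)$. Let $\varphi:[1,\infty)\to(0,\infty)$ be nonincreasing, with $\varphi(R)\to0$ and*

$$\Lambda:=\limsup_{R\to\infty}\varphi(R)\log^2R>0 .$$

*There exist a closed convex set $C\subset\ell^2$ containing $0$ and an injective affine $\beta$-inverse strongly monotone operator $A$ on $\ell^2$ with the following properties. We have $\gamma_G(R)\le\varphi(R)$ for all $R\ge1$, but for $u_0=0$ the sequence $\{Au_n\}$ does not converge strongly. If $\Lambda=\infty$, this sequence is unbounded.*

*Proof* By scaling, we may take $\beta=1$. Choose $3\le R_1<R_2<\cdots$ tending to infinity such that

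$$\varphi(R_j)\log^2R_j\to\Lambda,\qquad\varphi(R_1)\le\tfrac12,\qquad\varphi(R_{j+1})\le\tfrac12\varphi(R_j).$$

Put $\lambda_j=\sqrt{\varphi(R_j)}$ and $m_j=\lfloor R_j\rfloor$, so that $\sum_j\lambda_j^2\le1$. Let $X_j,C_j,A_j,v_j$ be given by Lemma 3.6 for $\lambda_j$ and $m_j$.

In the Hilbert sum $H=\bigoplus_jX_j\cong\ell^2$, put

$$C=\{(x_j)\in H:x_j\in C_j\text{ for all }j\},\qquad A(x_j)_j=(A_jx_j)_j .$$

Since $\|A_jx_j\|\le\|x_j\|+\lambda_j/2$, the operator $A$ maps $H$ into $H$. It is injective, affine and $1$-inverse strongly monotone. Since $0\in C_j$ for all $j$, the projection $P_C$ acts componentwise, and hence so does the iteration (2).

Put $R_0=1$, and let $z_J=(v_1,\dots,v_J,0,0,\dots)$ for $J\ge0$. Then $z_0=0$, and $\|z_J\|^2\le2m_J+1\le R_J^2$ for $J\ge1$. Also,

$$G(z_J)\le\frac12\sum_{j>J}\lambda_j^2\le\varphi(R_{J+1}).$$

Thus $\gamma_G(R)\le\varphi(R)$ whenever $R_J\le R<R_{J+1}$.

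By Lemma 3.1, $y^*=\lim_JAz_J$, so the $j$th component of $y^*$ is $A_jv_j$. With $n_j=\lceil2m_j/a\rceil$, inequality (8) gives

$$\|Au_{n_j}-y^*\|\ge\frac{\sqrt{\varphi(R_j)}}{40}\log\frac{R_j}9\ \longrightarrow\ \frac{\sqrt\Lambda}{40}.$$

By (14), $y^*$ is the only possible strong limit of $\{Au_n\}$. Both assertions follow. $\square$

For Minty's gap function the threshold is different, and finite dimension does not improve it. In particular, $g$ cannot be replaced by $\mu$ in Theorem 4.2.

**Theorem 4.4** *Let $\beta>0$ and $a\in(0,2\beta)$. Let $\varphi:[1,\infty)\to(0,\infty)$ be nonincreasing, and put*

$$\mathcal I=\int_1^\infty\sqrt{\varphi(R)}\,\frac{dR}R .$$

1. *Suppose that $\mathcal I<\infty$. If $C$ and $A$ are as in Theorem 4.1 and $\gamma_\mu(R)\le\varphi(R)$ for all large $R$, then $\{Au_n\}$ converges strongly for every $u_0\in C$.*
2. *Suppose that $\mathcal I=\infty$. There are a closed half-line $C\subset\mathbb R^2$ and an injective $\beta$-inverse strongly monotone $A:C\to\mathbb R^2$ such that $\gamma_\mu\le\varphi$ on $[1,\infty)$ and $\{Au_n\}$ diverges for every $u_0\in C$.*

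*Proof* Take $\beta=1$.

For part 1, put $\sigma_j=2^{-j/2}\|u_{2^j}-u_0\|$. For large $j$, choose $x\in C$ with $\|x\|\le2^{j/4}$ and $\mu(x)\le2\varphi(2^{j/4})$. Inequality (15), whose proof used no assumption on $g$, gives

$$\sigma_j\le2^{1-j/2}\big(\|u_0\|+2^{j/4}\big)+K\sqrt{\varphi(2^{j/4})}.$$

Hence $\sum_j\sigma_j<\infty$. By (6), $\delta_j(n)\le K\sigma_j$, so $y=\lim_{j\to\infty}M_j(n)$ exists. This limit does not depend on $n$, because

$$\|M_j(n+1)-M_j(n)\|=2^{-j}\|Au_{n+2^j}-Au_n\|\le2^{-j/2}\sigma_j\to0 .$$

Lemma 3.4 and dominated convergence now give $\|Au_n-y\|\le\sum_j\delta_j(n)\to0$.

For part 2, let $C=[1,\infty)\times\{0\}$ and $w(s)=\min\{\varphi(s),1\}/s^2$. Define

$$p(s)=\int_s^\infty w,\qquad q(s)=\int_1^s\sqrt w,\qquad A(s,0)=\tfrac12\big(-p(s),\ \sin q(s)\big).$$

The function $p$ is strictly decreasing, so $A$ is injective. For $s<s'$, the bound $w\le1$ and the Cauchy–Schwarz inequality give

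$$\|A(s',0)-A(s,0)\|^2\le\frac14\Big(\int_s^{s'}w\Big)^2+\frac14\Big(\int_s^{s'}\sqrt w\Big)^2\le\frac{s'-s}2\int_s^{s'}w .$$

The right side equals $\langle(s'-s,0),A(s',0)-A(s,0)\rangle$. Thus $A$ is $1$-inverse strongly monotone. Since $p(s)\le\varphi(s)/s$,

$$\gamma_\mu(R)\le\mu(R,0)=\frac12\sup_{s\ge R}(s-R)p(s)\le\varphi(R).$$

The iterates are $u_n=(s_n,0)$, where $s_{n+1}=s_n+\frac a2p(s_n)$. As $p$ is positive and continuous, $s_n\to\infty$. Since $\mathcal I=\infty$, we also have $q(s_n)\to\infty$. On the other hand, $0\le q(s_{n+1})-q(s_n)\le1/s_n\to0$. Therefore both $1$ and $-1$ are cluster points of $\{\sin q(s_n)\}$. $\square$

**Remark 4.1** Even in the plane, the hypothesis $\inf_Cg=0$ in Theorem 4.2 cannot be replaced by a small positive bound on $g$. On the half-line used above, take $A(s,0)=\frac12(-\lambda^2/s,\ \lambda\sin\log s)$ with $0<\lambda\le1$. The same computation, with $w(s)=\lambda^2/s^2$, shows that $A$ is $1$-inverse strongly monotone and that $\{Au_n\}$ diverges. Yet $g\le\lambda^2/2+(\lambda^4+4\lambda^2)/8\le2\lambda^2$ on $C$.

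**Remark 4.2** Suppose that $\inf_Cg=0$ and $VI(C,A)=\emptyset$. By (13), $Du_n\to0$. If $\{u_n\}$ had a bounded subsequence, the demiclosedness principle [2] would give a fixed point of $T$, that is, a solution of (1). Hence $\|u_n\|\to\infty$. In every unsolvable case covered by (a), (b) or (c), the values $Au_n$ therefore converge while the iterates escape to infinity.
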